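# ON THE LIMITS OF HENRICI-TYPE EXTRAPOLATION IN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhanizar proved that a modified Henrici transformation, built from $p+1$ consecutive iterates, accelerates the optimal step gradient method for strongly convex $C^2$ functions on $\mathbb R^p$. He assumed a Gram determinant condition, which is automatic for $p=2$. We show that for $p\ge3$ no deterministic transformation of a fixed number of consecutive iterates, function values and gradients accelerates the method for all such functions. If a positive lower bound for the Hessian is known, then $p+1$ iterates suffice without the Gram condition, and $p$ iterates do not. If an upper bound is also known, we find the exact minimax asymptotic error ratio, in the Hessian norm, for every number of iterates.

*2020 Mathematics Subject Classification*: 65B05, 65K05, 90C25.

*Key words and phrases*: Henrici's transformation, gradient method, convergence acceleration, lower bounds.

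## 1. Introduction

Henrici's transformation [8, 12] extends Aitken's $\Delta^2$-process to vector sequences. Rhanizar [11] adapted it to the gradient method and proved acceleration under a hypothesis on the iterates. In this paper we determine what a transformation of this kind can achieve when that hypothesis is dropped.

We write $\langle\,,\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^p$, and $e_1,\dots,e_p$ for the canonical basis. Matrices carry the induced norm. If $H$ is symmetric positive definite, then $\|x\|_H=\langle Hx,x\rangle^{1/2}$.

Let $f\in C^2(\mathbb R^p)$ satisfy $\nabla^2f\ge mI$ for some $m>0$. The optimal step gradient method is

$$x_{n+1}=x_n-\lambda_ng_n,\qquad g_n=\nabla f(x_n),\qquad f(x_{n+1})=\min_\lambda f(x_n-\lambda g_n).\tag{1.1}$$

It converges to the minimizer $x^*$ (see [4]). Let $\Delta X_n$ and $\Delta F'_n$ be the matrices with columns $\Delta x_{n+i}=x_{n+i+1}-x_{n+i}$ and $\Delta g_{n+i}=g_{n+i+1}-g_{n+i}$, for $0\le i<p$. The transformation of [11] is

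$$h'_n=x_n-\Delta X_n(\Delta F'_n)^{-1}g_n.\tag{1.2}$$

Suppose that the Gram determinant of $p$ consecutive normalized gradients is eventually bounded away from zero. Then, by Theorems 2.1 and 2.3 of [11], $h_n'-x^*$ is $o(\|x_n-x^*\|)$, and even $o(\|x_{n+p}-x^*\|)$. Consecutive gradients are orthogonal, so for $p=2$ these conclusions are unconditional. We ask whether any formula does as well for $p\ge3$.

A *problem* is a pair $P=(f,x_0)$ as above for which (1.1) does not terminate. We call it *linear* if $\inf_n\|g_{n+1}\|/\|g_n\|>0$. For $0<m<M$, let $\mathcal P(m,M)$ be the set of problems with $mI\le\nabla^2f\le MI$ on $\mathbb R^p$.

A *transformation of width $w\ge1$* is a sequence $T=(T_n)$ of arbitrary maps, giving points

$$t_n=T_n\big((x_{n+j},f(x_{n+j}),g_{n+j})_{0\le j<w}\big)\in\mathbb R^p.$$

No continuity or invariance is required. Thus (1.2), extended in any way where $\Delta F'_n$ is singular, has width $p+1$. With $H=\nabla^2f(x^*)$, we put

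$$E(T,P)=\limsup_{n\to\infty}\frac{\|t_n-x^*\|_H}{\|x_n-x^*\|_H}.$$

Acceleration means that $E(T,P)=0$. For $p\ge3$ we prove the following.

* Every transformation, whatever its width, has $\sup_PE(T,P)\ge1$, already over linear problems. In the worst case it is no better than $t_n=x_n$ (Theorem 2.1).
* If $m$ is known, a constrained form of (1.2) always accelerates (Theorem 2.2).
* The width $p+1$ cannot be reduced, even if $m$ and $M$ are known. We compute $\inf_T\sup_{\mathcal P(m,M)}E$ for every width (Theorem 2.3).
* No fixed width guarantees acceleration relative to the *last* iterate used, even for $C^\infty$ functions with known $m$ and $M$. We again find the exact constant. The examples for this result converge superlinearly (Theorem 2.4).

The first three statements concern the class $C^2$ used in [11]. For Hölder continuous Hessians, three iterates accelerate $(x_n)$ (Remark 2.2).

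Lower bounds of Chebyshev type are classical for the *first* steps of a method on a worst-case quadratic [7, 10, 14]. They do not yield asymptotic bounds for a fixed function. Indeed, on a quadratic the gradients settle into a planar zigzag (Akaike [1]; see also [15]), which three iterates suffice to extrapolate [6]. Our main step is to show that every cyclic vector of the Hessian lies on an orbit that both comes from and returns to the family of zigzags. A $C^2$ perturbation can then bring back the worst case infinitely often.

The diagonal construction against an arbitrary transformation follows the spirit of Delahaye and Germain-Bonne [5]. Here the sequence must also be generated by (1.1) from a single $C^2$ function. Theorem 2.1 is reminiscent of Bakushinskii's result [2] that regularization needs a priori information. The idea of stabilizing extrapolation by a penalty or a constraint, used in Theorem 2.2, is well known [3, 13]. Lerman and Zhang [9] recently found sharp memory thresholds for Anderson acceleration of affine contractions. Those concern the convergence factor of one algorithm, whereas our bounds cover all transformations of a given width.

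Section 2 contains the theorems and their proofs. Section 3 gives some numerical values of the optimal constants.

## 2. Convergence acceleration results

From now on $p\ge3$ and $r_n=\|g_n\|$.

For any problem we have $\Delta g_n=\bar H_n\Delta x_n$, where $\bar H_n$ is the mean of $\nabla^2f$ over $[x_n,x_{n+1}]$, and $\bar H_n\to H=\nabla^2f(x^*)$. Since $g_{n+1}\perp g_n$, the step $\lambda_n=r_n^2/\langle\bar H_ng_n,g_n\rangle$ stays between two positive constants. Therefore

$$r_{n+1}=O(r_n),\qquad \Delta g_n=H\Delta x_n+o(r_n),\qquad x_n-x^*=H^{-1}g_n+o(r_n).\tag{2.1}$$

The last relation gives

$$E(T,P)=\limsup_{n\to\infty}\mathcal E_H\Big(\frac{g_n}{r_n},\frac{x_n-t_n}{r_n}\Big),\qquad\text{where}\quad \mathcal E_H(u,y)=\frac{\|y-H^{-1}u\|_H}{\|H^{-1}u\|_H}.\tag{2.2}$$

### 2.1. Acceleration of $x_n$ without a priori bounds

**THEOREM 2.1.** *Let $p\ge3$ and let $T$ be a transformation of any width $w$. For every $R<1$ there is a linear problem $P$, with $\nabla^2f\le(p+1)I$, such that $E(T,P)\ge R$.*

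We need six lemmas, which will also serve for the other lower bounds. In them $H$ is a fixed symmetric positive definite matrix, and

$$G(g)=g-\frac{\|g\|^2}{\langle Hg,g\rangle}Hg\qquad(g\ne0).$$

If $g$ is not an eigenvector, then $G(g)\ne0$. Nor is $G(g)$ an eigenvector, since it is orthogonal to $g$ but not to $Hg$.

A *chain* is a finite or infinite sequence of nonzero vectors $g_n$ with $g_{n+1}\perp g_n$, together with a number $\lambda_n>0$ for each step. Its *ratios* are the numbers $r_{n+1}/r_n$. It is an *$\varepsilon$-chain* if

$$\|g_{n+1}-g_n+\lambda_nHg_n\|\le\varepsilon r_n$$

at every step. It is *exact* if this holds with $\varepsilon=0$, and then $g_{n+1}=G(g_n)$. To multiply a chain by $s>0$ means to multiply its vectors by $s$ and keep the $\lambda_n$. A *window* is a chain with $w$ vectors. The exact window starting at $u$ is denoted by $\omega(H,u)$.

A *path* is an infinite chain together with numbers $\nu_n$ and *positions* $z_n=(x_n,\varphi_n)\in\mathbb R^{p+1}$ satisfying

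$$z_{n+1}=z_n-\big(\lambda_ng_n,\ \tfrac12\nu_nr_n^2\big).\tag{2.3}$$

We take $\nu_n=\lambda_n$ unless stated otherwise. The *defect* of step $n$ is

$$\|g_{n+1}-g_n+\lambda_nHg_n\|/r_n+|\nu_n-\lambda_n|.$$

The first lemma is an elementary case of Whitney's extension construction.

**LEMMA 2.1.** *Let $\eta>0$ be less than the least eigenvalue of $H$. There is $\bar\varepsilon>0$ with the following property. Suppose that the defects of a path are bounded by a nonincreasing sequence $\varepsilon_n\to0$ with $\varepsilon_0\le\bar\varepsilon$. Then $(x_n)$ is the sequence (1.1) of a function $f\in C^2$ such that*

$$f(x_n)=\varphi_n,\qquad\nabla f(x_n)=g_n,\qquad\nabla^2f(x^*)=H,\qquad\sup\|\nabla^2f-H\|\le\eta.$$

*If $\varepsilon_n=O(r_n^k)$ for every $k$, then $f\in C^\infty$.*

*Proof.* The constants below do not depend on the path. Taking the inner product of $g_{n+1}-g_n+\lambda_nHg_n$ with $g_n$ gives $\lambda_n=(1+O(\varepsilon_n))r_n^2/\langle Hg_n,g_n\rangle$. Hence $g_{n+1}=G(g_n)+O(\varepsilon_nr_n)$.

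By the Kantorovich inequality, $G$ reduces the $H^{-1}$-norm by a fixed factor less than 1. For small $\bar\varepsilon$ we thus have $\|g_{n+1}\|_{H^{-1}}\le\theta\|g_n\|_{H^{-1}}$ with a fixed $\theta<1$. The positions therefore converge, and after a translation their limit is $0$.

Let $q(x)=\frac12\langle Hx,x\rangle$. We have

$$g_n-Hx_n=-\sum_{k\ge n}(g_{k+1}-g_k+\lambda_kHg_k)=O(\varepsilon_nr_n).$$

It follows that

$$q(x_{n+1})-q(x_n)=-\tfrac12\lambda_n\langle Hx_n+Hx_{n+1},g_n\rangle=-\tfrac12\nu_nr_n^2+O(\varepsilon_nr_n^2).$$

Summing, we get $\varphi_n-q(x_n)=O(\varepsilon_nr_n^2)$.

For small $\bar\varepsilon$ we also get $\|x_n\|_H\asymp r_n$ and $\|x_{n+1}\|_H\le\theta'\|x_n\|_H$, with a fixed $\theta'<1$. Choose $c>0$ with $(1+c)\theta'<1-c$. The balls $\|x-x_n\|_H\le c\|x_n\|_H$ are disjoint and accumulate only at $0$. On the $n$th ball, $\|x\|\asymp r_n$.

Let $\chi\in C^\infty$ equal 1 near $0$ and have support in $\|x\|_H<c$. Put

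$$\psi(x)=\sum_n\chi\Big(\frac{x-x_n}{\|x_n\|_H}\Big)\big(\varphi_n-q(x_n)+\langle g_n-Hx_n,x-x_n\rangle\big).$$

On the $n$th ball, $D^j\psi=O_j(\varepsilon_nr_n^{2-j})$. Thus $\psi\in C^2$, its derivatives of order at most 2 vanish at $0$, and $\|\nabla^2\psi\|\le\eta$ if $\bar\varepsilon$ is small. Under the last hypothesis of the lemma, every derivative vanishes to infinite order at $0$, so $\psi\in C^\infty$.

The function $f=q+\psi$ is strongly convex and has the required values and gradients. Since $\nabla f(x_{n+1})\perp g_n$, each step is the optimal one. ∎

**LEMMA 2.2.** *Suppose that the vectors $g_a,\dots,g_{b-1}$ of a path span $\mathbb R^p$, and let $\varepsilon>0$. For every sufficiently small $\zeta\in\mathbb R^{p+1}$ one can change $\lambda_n,\nu_n$ for $a\le n<b$, raising the defects by at most $\varepsilon$, so that $z_n$ is unchanged for $n\le a$ and becomes $z_n+\zeta$ for $n\ge b$.*

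*Proof.* By (2.3), $z_b-z_a$ is a linear function of these parameters, and it maps onto $\mathbb R^{p+1}$. Apply a linear right inverse to $\zeta$. ∎

Let $e,e'$ be unit eigenvectors of $H$ with eigenvalues $\mu<\mu'$. We call $v=\alpha e+\beta e'$, with $\alpha^2+\beta^2=1$ and $\alpha\beta\ne0$, a *zigzag vector*. Direct calculation gives

$$G^2(v)=\rho(v)^2v,\qquad\rho(v)=\frac{b}{\sqrt{b^2+\mu\mu'}},\qquad b=(\mu'-\mu)|\alpha\beta|.\tag{2.4}$$

The next lemma is false in dimension two.

**LEMMA 2.3.** *Let $v$ be a zigzag vector. For all $v',v''$ near $v$ there is a chain of four steps from $v'$ to $\rho(v)^4v''$, which tends to the exact chain starting at $v$ as $v',v''\to v$.*

*Proof.* Keep the step lengths of the exact chain $\bar g_j=G^j(v)$. Put $g_0=v'$ and $g_4=\rho(v)^4v''$. Let $g_3$ be the orthogonal projection of $\bar g_3$ on $g_4^\perp$. The plane $V$ spanned by $g_0,g_3$ tends to the plane containing the $\bar g_j$.

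Let $\hat g_1$ and $\hat g_2$ be the projections of $\bar g_1$ on $V\cap g_0^\perp$ and of $\bar g_2$ on $V\cap g_3^\perp$. They tend to $\bar g_1$ and $\bar g_2$, so $\tau=\langle\hat g_1,\hat g_2\rangle\to0$. Since $p\ge3$, there is a unit vector $d\perp V$. Set

$$g_1=\hat g_1+|\tau|^{1/2}d,\qquad g_2=\hat g_2-\operatorname{sgn}(\tau)|\tau|^{1/2}d.$$

Consecutive vectors are now orthogonal. ∎

A vector $u$ is *cyclic* for $H$ if $u,Hu,\dots,H^{p-1}u$ span $\mathbb R^p$. In that case $u,G(u),\dots,G^{p-1}(u)$ also span $\mathbb R^p$. Moreover, in a suitable orthonormal basis,

$$H=\operatorname{diag}(\mu_1,\dots,\mu_p),\qquad\mu_1<\dots<\mu_p,$$

and all coordinates of $u$ are positive. We use this basis in the next two lemmas, and put

$$\Gamma=\{\alpha e_1+\beta e_p:\ \alpha,\beta>0,\ \alpha^2+\beta^2=1\}.$$

**LEMMA 2.4.** *Let $u$ be a cyclic unit vector. There are unit vectors $u_n$, $n\in\mathbb Z$, with $u_0=u$, such that:*

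(1) *$G(u_n)$ is a positive multiple of $u_{n+1}$, and $\inf_{n\in\mathbb Z}\|G(u_n)\|>0$;*

(2) *$(u_{2n})$ has a cluster point in $\Gamma$ as $n\to+\infty$, and also as $n\to-\infty$.*

The forward half of this statement is due to Akaike [1], as is the monotonicity of $b_n$ below.

*Proof.* We construct the $u_n$ so that

$$b_nu_{n+1}=(a_nI-H)u_n,\qquad a_n=\langle Hu_n,u_n\rangle,\qquad b_n>0.\tag{2.5}$$

This says that $G(u_n)=(b_n/a_n)u_{n+1}$. For $n\ge0$, it defines $u_{n+1}$.

Let $n<0$, and suppose that $u_{n+1}$ has no zero coordinate. The function $a\mapsto\sum_iu_{n+1,i}^2/(a-\mu_i)$ vanishes somewhere between any two consecutive eigenvalues. Choose a zero

$$a_n\in(\mu_1,\mu_2)\ \text{ if $n$ is even},\qquad a_n\in(\mu_{p-1},\mu_p)\ \text{ if $n$ is odd}.\tag{2.6}$$

Put $u_n=b_n(a_nI-H)^{-1}u_{n+1}$, with $b_n>0$ chosen so that $\|u_n\|=1$. Then $u_n$ has no zero coordinate and is orthogonal to $u_{n+1}$. This gives (2.5).

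For all $n$ we have $\mu_1<a_n<\mu_p$. Hence $u_{n,1}>0$ and $(-1)^nu_{n,p}>0$. Put

$$W_n=|u_{n,1}u_{n,p}|,\qquad d_n=\sum_iu_{n,i}^2(\mu_i-\mu_1)(\mu_p-\mu_i)\ge0.$$

We have $(a_n-\mu_1)(\mu_p-a_n)=b_n^2+d_n$ and $b_n^2=\sum_{i<j}u_{n,i}^2u_{n,j}^2(\mu_i-\mu_j)^2$. Therefore

$$W_{n+1}=W_n(1+d_n/b_n^2),\qquad b_n\ge(\mu_p-\mu_1)W_n.\tag{2.7}$$

The symmetry of $H$ and the relation $u_{n+1}\perp u_n$ give

$$b_{n+1}\langle u_{n+2},u_n\rangle=b_n.\tag{2.8}$$

Thus $W_n$ and $b_n$ are nondecreasing and bounded. By (2.7), $d_n\to0$ as $n\to+\infty$, while $W_n\ge W_0>0$. So all forward cluster points of $(u_{2n})$ lie in $\Gamma$.

In the rest of the proof, $n\to-\infty$. We claim that $\lim b_n>0$. Suppose instead that $b_n\to0$, and let $\mu_{i(n)}$ be an eigenvalue nearest to $a_n$. Since $b_n^2=\sum_iu_{n,i}^2(\mu_i-a_n)^2$, we have $a_n-\mu_{i(n)}\to0$ and $u_{n,i(n)}^2\to1$. By orthogonality, eventually $i(n+1)\ne i(n)$. Using (2.5),

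$$a_n-\mu_{i(n)}=b_n^2\sum_{k\ne i(n)}u_{n+1,k}^2\frac{\mu_k-\mu_{i(n)}}{(a_n-\mu_k)^2}=b_n^2\Big(\frac1{\mu_{i(n+1)}-\mu_{i(n)}}+o(1)\Big).$$

For even $n$, (2.6) gives $i(n)\le2\le p-1\le i(n+1)$. So eventually $a_n>\mu_{i(n)}$, which forces $i(n)=1$. In the same way, eventually $i(n)=p$ for odd $n$.

For $1<k<p$ and $l\in\{1,p\}$ it follows that

$$\frac{|u_{n,k}/u_{n,l}|}{|u_{n+2,k}/u_{n+2,l}|}=\left|\frac{(a_n-\mu_l)(a_{n+1}-\mu_l)}{(a_n-\mu_k)(a_{n+1}-\mu_k)}\right|\to0.$$

The quotients $u_{n,k}/u_{n,l}$ are therefore square summable over $n<0$. As $\max(|u_{n,1}|,|u_{n,p}|)\to1$, we get $\sum_{n<0}d_n/W_n^2<\infty$. By (2.7), the product $\prod_{n<0}(1+d_n/b_n^2)$ converges. Hence $W_n$, and with it $b_n$, is bounded away from zero. This contradiction proves the claim, and (1) follows.

Now (2.8) gives $u_{n+2}-u_n\to0$. For $n\le-2$ and $1<k<p$, the numbers $u_{n,k}$ and $u_{n+2,k}$ have opposite signs, by (2.5) and (2.6). So $u_{n,k}\to0$, and every backward cluster point of $(u_{2n})$ lies in the closure of $\Gamma$. It is not an eigenvector, because $\lim b_n>0$. Hence it lies in $\Gamma$. ∎

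Let $v$ be a zigzag vector and let $\rho=\rho(v)$. An *$(\varepsilon,c)$-loop at $v$ through a window $\omega$* is an $\varepsilon$-chain $g_0=v,\dots,g_\ell=\rho^\ell v$, with $\ell$ even, such that:

* its ratios are at least $c$;
* the vectors $g_0,\dots,g_{\ell-1}$ span $\mathbb R^p$;
* for some even $j$ it contains $\rho^j\omega$, starting at index $j$.

**LEMMA 2.5.** *Let $u$ be a cyclic unit vector and let $0<\rho\le(\mu_p-\mu_1)/(\mu_p+\mu_1)$. There are a zigzag vector $v$ with $\rho(v)=\rho$ and a constant $c>0$ such that, for every $\varepsilon>0$, there is an $(\varepsilon,c)$-loop at $v$ through $\omega(H,u)$.*

*Proof.* By (2.4), some $v\in\Gamma$ has $\rho(v)=\rho$. Let $K\subset\Gamma$ be a compact arc containing $v$ and the two cluster points of Lemma 2.4. Choose $c>0$ such that $2c$ is a lower bound for all $\|G(u_n)\|$ and for the ratios of all exact chains starting in $K$.

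Fix $\varepsilon>0$. Write $a\rightsquigarrow a'$ if some $\varepsilon$-chain, with an even number of steps and ratios at least $c$, goes from $a$ to a positive multiple of $a'$. This relation is transitive. By Lemma 2.3, each point of $K$ has a neighbourhood in $\mathbb R^p$ in which it holds for all ordered pairs. Since $K$ is connected, it holds for all ordered pairs in $K$.

Hence $v\rightsquigarrow u_{-2k}$ and $u_{2k'}\rightsquigarrow v$ for some $k\ge0$ and $2k'\ge\max(p,w)$. Join these two chains by the exact chain from $u_{-2k}$ to a multiple of $u_{2k'}$. The result has all the required properties, except that the window and the last vector may carry the wrong positive factors.

For any $s>0$ and large even $N$, the vectors $s^{j/N}G^j(v)$, $0\le j\le N$, with the exact step lengths, form an $\varepsilon$-chain from $v$ to $s\rho^Nv$ with ratios at least $c$. One such chain, placed at the beginning, corrects the factor of the window. A second, placed at the end, corrects the last vector. ∎

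Now fix a transformation $T$ of width $w$ and a number $\rho\in(0,1)$. Suppose that the window $\rho^n\omega$ starts at index $n$ and position $z=(x,\varphi)$. Then (2.3), with $\nu=\lambda$, determines all the arguments of $T_n$. So we can define

$$y_n(\omega,z)=\rho^{-n}(x-t_n).$$

Let $Y\subset\mathbb R^p$, and let $\Omega\subset\mathbb R^{p+1}$ be nonempty and open. We say that $T$ *visits $Y$ on $(\omega,\Omega)$* if every open ball in $\Omega$ contains, for infinitely many even $n$, a point $z$ (depending on $n$) with $y_n(\omega,z)\in Y$. Negating the definition gives the following alternative.

**(A)** *Either $T$ visits $Y$ on $(\omega,\mathbb R^{p+1})$, or $T$ visits $\mathbb R^p\setminus Y$ on $(\omega,\Omega)$ for some open ball $\Omega$.*

**LEMMA 2.6.** *Let $v$ be a zigzag vector with $\rho(v)=\rho$, let $c>0$, and let $0<\varepsilon_k\to0$. Suppose that for each $k$ there is an $(\varepsilon_k,c)$-loop at $v$ through a window $\omega_k$ whose first vector $u^{(k)}$ has norm 1. Suppose also that $T$ visits $Y_k$ on $(\omega_k,\Omega)$ for each $k$.*

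*Then for every $\eta>0$ there is a linear problem with $\nabla^2f(x^*)=H$ and $\sup\|\nabla^2f-H\|\le\eta$, and there are indices $n_k\to\infty$, such that for all large $k$,*

$$g_{n_k}/r_{n_k}=u^{(k)},\qquad(x_{n_k}-t_{n_k})/r_{n_k}\in Y_k.$$

*Proof.* We may assume that $\eta$ is small and, discarding finitely many $k$, that $2\varepsilon_k\le\bar\varepsilon$. Begin with the exact path $g_n=G^n(v)$, placed so that its positions converge to a point of $\Omega$. We modify it in stages. After each stage an initial part is frozen, the remaining chain is still the exact chain $G^n(v)$, and the limit position lies in $\Omega$.

To *insert* a loop of $\ell$ steps at an even index $j$ means to replace the steps from $j$ to $j+\ell$ by $\rho^j$ times the loop, and to recompute the later positions by (2.3). For a fixed loop, all positions from index $j$ on then lie within $O(\rho^j)$ of the former limit.

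At stage $k$, first insert the $k$th loop beyond the frozen part, so late that the new limit $z^*$ lies in $\Omega$. Apply Lemma 2.2 to this copy. We obtain $\delta>0$ such that any translation of norm less than $2\delta$ can be applied to the subsequent positions, with defects in the copy at most $2\varepsilon_k$. Decrease $\delta$ so that the ball $B(z^*,3\delta)$ lies in $\Omega$.

Next insert a second copy of the loop after the first, with its window starting at an even index $n$. For all large $n$, the position $z_n$ and the new limit lie in $B(z^*,\delta)$. By hypothesis we can choose such an $n=n_k$ for which some $z\in B(z^*,\delta)$ has $y_n(\omega_k,z)\in Y_k$.

Use the first copy to translate $z_n$ to $z$. The limit stays in $\Omega$. Freeze the path up to the end of the second copy. This completes stage $k$.

The final path has defects at most $\bar\varepsilon$ and tending to zero. Its ratios are bounded away from zero. Lemma 2.1, applied to the tail suprema of the defects, gives the required problem. ∎

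*Proof of Theorem 2.1.* Let $H=\operatorname{diag}(1,2,\dots,p)$ and $v=(e_2+e_3)/\sqrt2$, so that $\rho=\rho(v)=1/5$. For $k\ge1$ let

$$H_k=\operatorname{diag}(k^{-6},2,\dots,p),$$

and let $u^{(k)}$ be the unit vector in the direction of $v+k^{-1}\sum_{i\ne2,3}e_i$. This vector is cyclic for $H_k$. Put $\omega_k=\omega(H_k,u^{(k)})$ and $Y_k=\{y:\|y\|>k\}$. By (A), one of the following cases occurs.

*Case 1: for infinitely many $k$, $T$ visits the complement of $Y_k$ on $(\omega_k,\Omega_k)$ for some ball $\Omega_k$.*

Fix such a $k$. We have $\|H_k^{-1}u^{(k)}\|_{H_k}\ge k^2/\sqrt p$, while $\|y\|_{H_k}\le k\sqrt p$ for $y\notin Y_k$. Hence

$$\mathcal E_{H_k}(u^{(k)},y)\ge1-p/k\qquad(y\notin Y_k).$$

Lemma 2.5 applies to $H_k$, $u^{(k)}$ and $\rho=1/5$. Use Lemma 2.6 for the matrix $H_k$, with the same window and the same set at every stage. By (2.2), we get a linear problem with $E(T,P)\ge1-p/k$. This is at least $R$ if $k$ is large.

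*Case 2: for all large $k$, $T$ visits $Y_k$ on $(\omega_k,\mathbb R^{p+1})$.*

Fix an even $\ell\ge\max(p,w)$. The limit of $H_k$ agrees with $H$ on the plane spanned by $e_2,e_3$, and $u^{(k)}\to v$. So the exact $H_k$-chain of $\ell$ steps starting at $u^{(k)}$ tends to the exact $H$-chain starting at $v$. It spans $\mathbb R^p$ and begins with $\omega_k$.

Multiply this chain by $\rho^4$. By Lemma 2.3, add four steps at each end so that it goes from $v$ to $\rho^{\ell+8}v$. The resulting chains tend to the exact $H$-chain starting at $v$, whose ratios are $1/5$. For large $k$ they are thus $(\varepsilon_k,1/10)$-loops for $H$ through $\omega_k$, with $\varepsilon_k\to0$.

Lemma 2.6 gives a linear problem with $\|x_{n_k}-t_{n_k}\|/r_{n_k}>k$. Hence $E(T,P)=\infty$.

In both cases, taking $\eta\le1$ gives $\nabla^2f\le(p+1)I$. ∎

### 2.2. Acceleration of $x_n$ when $m$ is known

The preceding proof relies on one ambiguity: within a window, a very small eigenvalue cannot be distinguished from a small nonlinearity. A known lower bound for the Hessian removes it.

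**THEOREM 2.2.** *Let $m>0$. Let $A_n$ minimize $\|A\,\Delta F'_n-\Delta X_n\|$ over all $p\times p$ matrices with $\|A\|\le1/m$, and put*

$$\hat h_n=x_n-A_ng_n.\tag{2.9}$$

*For every problem with $\nabla^2f\ge mI$ we have $\|\hat h_n-x^*\|/\|x_n-x^*\|\to0$.*

Note that $\hat h_n=h'_n$ whenever $\Delta F'_n$ is invertible and $\|\Delta X_n(\Delta F_n')^{-1}\|\le1/m$.

**LEMMA 2.7.** *Consider any problem, an integer $j\ge0$ and a bounded sequence of matrices $D_n$. If $D_n\Delta x_{n+i}=o(r_n)$ for $0\le i\le j$, then $D_nH^ig_n=o(r_n)$ for $0\le i\le j$.*

*Proof.* By (2.1), $Hg_n=(g_n-g_{n+1})/\lambda_n+o(r_n)$. By induction, $H^ig_n$ is, up to $o(r_n)$, a combination of $g_n,\dots,g_{n+i}$ with bounded coefficients. Finally, $g_k=-\Delta x_k/\lambda_k$. ∎

*Proof of Theorem 2.2.* The matrix $H^{-1}$ is admissible, and its residual is $o(r_n)$ by (2.1). The residual of $A_n$ is no larger, so $(A_nH-I)\Delta X_n=o(r_n)$. Lemma 2.7 gives $(A_nH-I)H^ig_n=o(r_n)$ for $i<p$.

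By the Cayley–Hamilton theorem, $H^{-1}$ is a polynomial in $H$ of degree less than $p$. Hence $A_ng_n-H^{-1}g_n=o(r_n)$, and the result follows from (2.1). ∎

### 2.3. The optimal width

Let $0<m<M$. Put $\kappa=M/m$ and $\sigma=(M+m)/(M-m)$. Let $C_k$ be the Chebyshev polynomial of the first kind of degree $k$.

**THEOREM 2.3.** *Let $p\ge3$ and put*

$$R_w=\inf_T\ \sup_{P\in\mathcal P(m,M)}E(T,P),$$

*where $T$ runs over all transformations of width $w$. Then:*

(1) *$R_w=1/C_w(\sigma)$ for $1\le w<p$;*

(2) *with $C=C_{p-1}(\sigma)$,*

$$R_p=\max_{s>0}\frac{\sqrt{1+\kappa s}-\sqrt{1+s}}{C\sqrt{(1+\kappa s)(1+s)}-C^{-1}}>0;$$

(3) *$R_w=0$ for $w>p$, and this value is attained by (2.9).*

*The values are the same if the supremum is restricted to linear problems.*

Two lemmas reduce the theorem to linear algebra. Let $\mathcal S$ be the set of symmetric $p\times p$ matrices with spectrum in $[m,M]$.

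**LEMMA 2.8.** *Let $w\le p$. Let $H,H'\in\mathcal S$ be tridiagonal, with the same first $w-1$ columns, and put*

$$R=\min_y\max\{\mathcal E_H(e_1,y),\mathcal E_{H'}(e_1,y)\}.$$

*For every $T$ of width $w$, the supremum of $E(T,P)$ over the linear problems in $\mathcal P(m,M)$ is at least $R$.*

*Proof.* The minimum may be taken over a fixed bounded set, so $R$ is continuous in $(H,H')$. Let $Z$ be symmetric and tridiagonal, with nonzero subdiagonal entries and spectrum in $(m,M)$. Replace $H,H'$ by $(1-s)H+sZ$ and $(1-s)H'+sZ$, with $s>0$ small. We may thus assume that both matrices have nonzero subdiagonal entries and spectrum in $(m,M)$. Then $e_1$ is cyclic for both.

In either exact chain starting at $g_0=e_1$, the vector $g_j$ lies in the span of $e_1,\dots,e_{j+1}$. By induction, $\omega(H,e_1)=\omega(H',e_1)$.

Choose $\rho$ small enough for Lemma 2.5 to apply to both matrices. Let $Y=\{y:\mathcal E_H(e_1,y)\ge R\}$. Outside $Y$ we have $\mathcal E_{H'}(e_1,y)\ge R$. By (A), Lemma 2.6 applies either to $H$ and $Y$, or to $H'$ and the complement of $Y$. For small $\eta$ the resulting problem lies in $\mathcal P(m,M)$, and $E(T,P)\ge R$ by (2.2). ∎

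For $B\in\mathcal S$ and a unit vector $u$, put $D(B,u)=(u,Bu,\dots,B^{w-1}u)$. Let $\mathcal D$ be the range of $D$, which is compact.

**LEMMA 2.9.** *Suppose that for every $d\in\mathcal D$ there is $y_d$ such that $\mathcal E_B(u,y_d)\le R$ whenever $D(B,u)=d$. Then $R_w\le R$.*

*Proof.* Fix $\eta>0$. Let $U_d$ be the complement in $\mathcal D$ of the image under $D$ of the compact set $\{(B,u):\mathcal E_B(u,y_d)\ge R+\eta\}$. It is relatively open and contains $d$. Let $\delta$ be a Lebesgue number of the cover $(U_d)$.

We define $T$ as follows. Choose $B_n\in\mathcal S$ minimizing $\sum_{i=0}^{w-2}\|B\Delta x_{n+i}-\Delta g_{n+i}\|$. Choose $d$ such that $U_d$ contains all points of $\mathcal D$ at distance less than $\delta/2$ from $D(B_n,g_n/r_n)$. Put $t_n=x_n-r_ny_d$.

For a problem in $\mathcal P(m,M)$, (2.1) gives $(B_n-H)\Delta x_{n+i}=o(r_n)$ for $i\le w-2$. By Lemma 2.7,

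$$B_n^jg_n-H^jg_n=\sum_{i<j}B_n^{j-1-i}(B_n-H)H^ig_n=o(r_n)\qquad(j<w).$$

So for large $n$ the chosen set $U_d$ contains $D(H,g_n/r_n)$. By (2.2), $E(T,P)\le R+\eta$. ∎

*Proof of Theorem 2.3.* Part (3) is Theorem 2.2. For the other parts we recall the classical extremal case of the conjugate gradient method (cf. [7]). For $k\ge1$ define a polynomial $Q_k$ of degree $k-1$ by

$$1-\mu Q_k(\mu)=C_k\Big(\frac{M+m-2\mu}{M-m}\Big)\Big/C_k(\sigma).$$

For every symmetric $B$ with spectrum in $[m,M]$ we have

$$\mathcal E_B(u,Q_k(B)u)\le1/C_k(\sigma).\tag{2.10}$$

Let $\Lambda$ be diagonal of order $k+1$, with entries $\frac{M+m}2-\frac{M-m}2\cos\frac{i\pi}k$ for $0\le i\le k$. Let $u_i^2=1/k$ for $0<i<k$, and let $u_0^2=u_k^2=1/(2k)$.

The matrix $I-\Lambda Q_k(\Lambda)$ has diagonal entries $(-1)^i/C_k(\sigma)$. By the discrete orthogonality of the Chebyshev polynomials, $u-\Lambda Q_k(\Lambda)u$ is orthogonal to $u,\dots,\Lambda^{k-1}u$. So $Q_k(\Lambda)u$ minimizes $\mathcal E_\Lambda(u,\cdot)$ on their span, with value $1/C_k(\sigma)$.

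Orthonormalizing $u,\dots,\Lambda^ku$ turns $\Lambda$ into a tridiagonal matrix $J_k$ with positive subdiagonal entries. Its extreme eigenvalues are $m$ and $M$, and

$$\min\{\mathcal E_{J_k}(e_1,y):y\in V_k\}=1/C_k(\sigma),\qquad V_k=\operatorname{span}(e_1,\dots,e_k).\tag{2.11}$$

(1) The vector $Q_w(B)u$ depends only on $D(B,u)$. So (2.10) and Lemma 2.9 give the upper bound.

For the lower bound we use a reflection, as in [14]. Let

$$H=J_w\oplus mI_{p-w-1},\qquad U=I_w\oplus(-I_{p-w}),\qquad H'=UHU.$$

These matrices satisfy the hypotheses of Lemma 2.8, and $\mathcal E_{H'}(e_1,y)=\mathcal E_H(e_1,Uy)$. By convexity and (2.11),

$$\max\{\mathcal E_H(e_1,y),\mathcal E_{H'}(e_1,y)\}\ge\mathcal E_H\big(e_1,\tfrac12(y+Uy)\big)\ge1/C_w(\sigma).$$

(2) Let $w=p$ and $k=p-1$. Fix $(B,u)$. We determine the best $y$ for all the matrices $H\in\mathcal S$ with $D(H,u)=D(B,u)$.

If $u$ is not cyclic for $B$, each such $H$ agrees with $B$ on an invariant subspace containing $u$. Then $y=B^{-1}u$ has error zero.

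Otherwise, orthonormalize $u,\dots,B^ku$. In the new basis $u=e_1$, and the matrices in question are those members of $\mathcal S$ which have the form

$$H_\tau=\begin{pmatrix}J&be_k\\ be_k^T&\tau\end{pmatrix}.$$

Here $b>0$ and $J$ are fixed, and $J$ is tridiagonal with positive subdiagonal entries. By strict interlacing, its spectrum lies in $(m,M)$.

Put $\psi(\mu)=\langle(J-\mu I)^{-1}e_k,e_k\rangle$, so that $\psi(m)>0>\psi(M)$. Taking Schur complements, $H_\tau\in\mathcal S$ if and only if

$$\tau_-:=m+b^2\psi(m)\le\tau\le M+b^2\psi(M)=:\tau_+.$$

Let $\alpha=\langle J^{-1}e_1,e_1\rangle>0$ and $\gamma=\langle J^{-1}e_1,e_k\rangle\ne0$. Put

$$y_0=(J^{-1}e_1,0),\qquad d=(-bJ^{-1}e_k,1),\qquad c=\tau-b^2\psi(0)>0.$$

Then $H_\tau d=ce_p$, so $d$ is $H_\tau$-orthogonal to $V_k$. Moreover,

$$H_\tau^{-1}e_1=y_0-\frac{b\gamma}{c}d,\qquad\|y_0\|_{H_\tau}^2=\alpha,\qquad\|d\|_{H_\tau}^2=c.$$

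Every $y$ can be written as $y_0-\xi\frac{\alpha}{b\gamma}d+y'$ with $\xi\in\mathbb R$ and $y'\in V_k$. By orthogonality, $y'=0$ is best for all $\tau$ simultaneously. In that case $\mathcal E_{H_\tau}(e_1,y)=|F(\xi,X)|$, where

$$F(\xi,X)=\frac{1+\xi}{X}-\xi X,\qquad X=\Big(1+\frac{c\alpha}{b^2\gamma^2}\Big)^{1/2}>1.$$

As $\tau$ runs over $[\tau_-,\tau_+]$, $X$ runs over an interval $[X_-,X_+]$. For $\xi=1/(X_-X_+-1)$, the function $F$ decreases on this interval from $R$ to $-R$, where

$$R=\frac{X_+-X_-}{X_-X_+-1}.\tag{2.12}$$

Since $F$ is decreasing in $\xi$, any other $\xi$ makes one of the two end values larger in modulus. Thus $R$ is the minimax error, both for the whole family and for the pair $H_{\tau_-},H_{\tau_+}$.

It remains to maximize (2.12) over $J$ and $b$. For fixed $J$, we have $\tau_-\le\tau_+$ exactly when $b\le b_0$, where $b_0^2=(M-m)/(\psi(m)-\psi(M))$. Also

$$X_-^2=1+\frac\alpha{\gamma^2}\Big(\frac m{b^2}+\psi(m)-\psi(0)\Big),\qquad X_+^2=1+\frac\alpha{\gamma^2}\Big(\frac M{b^2}+\psi(M)-\psi(0)\Big).$$

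At $b=b_0$ these have a common value $X_0^2$. Put $s=m\alpha(b^{-2}-b_0^{-2})/(\gamma X_0)^2$, which takes all values in $[0,\infty)$. Then $X_-^2=X_0^2(1+s)$ and $X_+^2=X_0^2(1+\kappa s)$. Hence

$$R=\frac{\sqrt{1+\kappa s}-\sqrt{1+s}}{X_0\sqrt{(1+\kappa s)(1+s)}-X_0^{-1}}.\tag{2.13}$$

For the matrix with $b=b_0$ and $\tau=\tau_-=\tau_+$, which lies in $\mathcal S$, the least error over $V_k$ is $F(0,X_0)=1/X_0$. So $X_0\ge C_k(\sigma)=C$ by (2.10). Since (2.13) is nonincreasing in $X_0$, Lemma 2.9 gives the upper bound.

Finally, let $J$ be the leading block of order $k$ of $J_k$. Both $m$ and $M$ are eigenvalues of $J_k$, so $J_k$ is the matrix with $b=b_0$ and $\tau=\tau_-=\tau_+$. By (2.11), $X_0=C$. Lemma 2.8, applied to $H_{\tau_-},H_{\tau_+}$ for each $s>0$, gives the lower bound. The maximum over $s$ is attained, because (2.13) is positive for $s>0$ and tends to zero as $s\to0$ and as $s\to\infty$. ∎

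**Remark 2.1.** The functions constructed for Theorems 2.1 and 2.3 depend on $T$. They are $C^\infty$ away from $x^*$, and their Hessians can be taken uniformly as close to a constant as desired.

**Remark 2.2.** Suppose that $\nabla^2f$ is Hölder continuous near $x^*$. Then the classical three-point acceleration [1, 6] persists, as follows.

The numbers $\varepsilon_n=\|\bar H_n-H\|$ are summable, since (1.1) converges at least geometrically. Put $u_n=g_n/r_n$, $a_n=1/\lambda_n$ and $b_n=r_{n+1}/(\lambda_nr_n)$. The first identity of (2.5) and the identity (2.8) hold up to $O(\varepsilon_n+\varepsilon_{n+1})$. So the bounded sequence $b_n$ converges, and $b_{n+1}\|u_{n+2}-u_n\|^2\to0$.

Consequently, every limit of the planes spanned by $u_n,u_{n+1}$ is invariant under $H$. Let $U_n$ have the orthonormal columns $u_n,u_{n+1}$, and let $+$ denote the pseudoinverse. Then

$$(\Delta x_n,\Delta x_{n+1})(\Delta g_n,\Delta g_{n+1})^+g_n=U_n(HU_n+o(1))^+g_n=H^{-1}g_n+o(r_n).$$

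Subtracting this vector from $x_n$ accelerates $(x_n)$. Thus Theorems 2.1 and 2.3 do not extend to this smaller class.

### 2.4. Acceleration of $x_{n+w-1}$

As in [11, Section 2.2], one may compare $t_n$ with the last iterate that it uses. Put

$$E'(T,P)=\limsup_{n\to\infty}\frac{\|t_n-x^*\|_H}{\|x_{n+w-1}-x^*\|_H}.$$

On linear problems with $\nabla^2 f\ge mI$, the transformation (2.9) has $E'=0$. Without linearity, no fixed width guarantees more than a single gradient step does.

**THEOREM 2.4.** *For $p\ge3$ and every width $w$,*

$$\inf_T\ \sup_{P\in\mathcal P(m,M)}E'(T,P)=\frac{M-m}{M+m}.$$

*The value is the same if only $C^\infty$ functions are allowed.*

*Proof.* By (2.1), the choice $t_n=x_{n+w-1}-\frac2{M+m}g_{n+w-1}$ gives the upper bound.

For the lower bound, take $m<\mu_-<\mu_+<M$ and put $R=(\mu_+-\mu_-)/(\mu_++\mu_-)$. Let $H_\pm$ be diagonal, with third entry $\mu_\pm$ and all other entries $(m+M)/2$.

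Let $i(n)$, $n\ge0$, be periodic. Its period consists of $w$ copies of the pair $1,2$, followed by $3,\dots,p$. For a small $\varepsilon\in(0,1)$ put

$$r_0=1,\qquad\varepsilon_n=\varepsilon r_n^{\,n},\qquad r_{n+1}=\varepsilon_nr_n,\qquad g_n=r_ne_{i(n)}.$$

Let $\lambda_n$ be the reciprocal of the $i(n)$th diagonal entry of $H_\pm$. For each sign we get a chain whose defects with respect to $H_\pm$ are the $\varepsilon_n$. These decrease to zero and are $O(r_n^k)$ for every $k$.

Let $S=\{n:i(n+w-1)=3\}$. For $n\in S$, the two chains have the same window at index $n$. Place it at a position $z$, and let $\xi_n(z)$ be the third coordinate of $(x_{n+w-1}-t_n)/r_{n+w-1}$.

Call $z$ *bad at $n$ for the sign $\pm$* if $|\mu_\pm\xi_n(z)-1|\ge R$. Comparing $\xi_n(z)$ with $2/(\mu_++\mu_-)$ shows that every $z$ is bad for at least one sign. As in (A), there are a sign and a nonempty open set $\Omega$ such that every open ball in $\Omega$ contains a bad position for infinitely many $n\in S$. Fix this sign, and place the corresponding path with its limit in $\Omega$.

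Suppose that an initial part is frozen and that the limit is $z^*\in\Omega$. The next full period spans $\mathbb R^p$. By Lemma 2.2, it allows all translations of norm less than some $2\delta$, with defects at most $2\varepsilon_n$. We may assume that $B(z^*,3\delta)\subset\Omega$.

Choose $n\in S$ beyond this period such that $B(z^*,\delta)$ contains both $z_n$ and a position that is bad at $n$. Translate $z_n$ to that position. The limit stays in $\Omega$. Freeze the path through this window, and repeat.

If $\varepsilon$ is small, Lemma 2.1 realizes the final path by a $C^\infty$ problem in $\mathcal P(m,M)$. It has infinitely many bad positions. Since $\mathcal E_{H_\pm}(e_3,y)\ge|\mu_\pm y_3-1|$, (2.1) gives $E'(T,P)\ge R$. Now let $\mu_-\to m$ and $\mu_+\to M$. ∎

**Remark 2.3.** The obstruction in Theorems 2.3 and 2.4 is the bounded width. Suppose that $m$ is known and that all past iterates may be used. Put $u_n=g_n/r_n$, and choose $k=k(n)\le n-p$ minimizing $\|u_n-u_k\|+1/(k+1)$. By compactness of the sphere, this minimum tends to zero. Theorem 2.2 and (2.1) then give

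$$x_n-\frac{r_n}{r_k}(x_k-\hat h_k)-x^*=o(\|x_n-x^*\|).$$

## 3. Numerical values

Table 1 evaluates the formulas of Theorem 2.3 to three decimals for $M/m=9$, that is, $\sigma=5/4$. For example, in dimension 3 no rule based on three consecutive iterates can guarantee an asymptotic error ratio of $0.19$ on $\mathcal P(1,9)$. With four iterates, (2.9) gives the ratio $0$.

TABLE 1. *The constants $R_w$ for $M/m=9$*

| | $w=1$ | $w=2$ | $w=3$ | $w=4$ |
|---|---|---|---|---|
| $p=3$ | 0.800 | 0.471 | 0.200 | 0 |
| $p=4$ | 0.800 | 0.471 | 0.246 | 0.099 |
| $p\ge5$ | 0.800 | 0.471 | 0.246 | 0.125 |
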